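# Tight Regret and Constraint Violation Bounds for the Constrained Expert Problem at Every Memory Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Constrained Expert problem, a learner combines $N$ experts over $T$ rounds and must keep both its regret and its cumulative constraint violation (CCV) small. Sinha and Vaze (2025) attain $O(\sqrt{T\ln N}+T^\beta)$ regret and $O(T^{1-\beta}\ln N\ln T)$ CCV with $N$ stored weights, and ask for matching lower bounds. We determine how far the regret, the CCV and the memory can be reduced together.

With $S\le N$ bits of memory and an oblivious adversary, the optimal regret is $\tilde\Theta(\sqrt{NT/S})$ and the optimal CCV is $\tilde\Theta(N/S)$. One policy attains both, for budgets $S$ as small as polylogarithmic. Its main ingredient is an $S$-bit substitute for exponential weights with mix-loss regret $\tilde O(N/S)$, which strengthens the memory–regret theorem of Peng and Rubinstein (2023).

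With unrestricted memory we find the leading constant. When $\ln\ln (T/R)=o(\ln N)$, the least CCV compatible with regret $R$ is $(1+o(1))\ln N\ln(T/R)$, throughout the range $\sqrt{(T/2)\ln N}\le R=o(T)$. Thus the factor $T^{1-\beta}$ can be replaced by $1-\beta$, and asymptotically by nothing smaller.

## 1 Introduction

The Constrained Expert problem is the finite-action case of online convex optimization with adversarial constraints (COCO). In round $t$, the learner chooses a distribution $p_t$ on $N\ge3$ experts. It then sees a cost vector $f_t$ and a constraint vector $g_t$. The horizon $T\ge2$ is known. We keep the two assumptions of Sinha and Vaze (2025).

**Assumption 1 (Boundedness).** $f_t,g_t\in[0,1]^N$ for all $t$.

**Assumption 2 (Feasibility).** Some expert $i$ is *feasible*, meaning that $g_t(i)=0$ for all $t$.

An *instance* is a sequence $(f_t,g_t)_{t\le T}$ satisfying both assumptions. Performance is measured by

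$$\mathrm{Regret}_T=\sum_{t=1}^T\langle f_t,p_t\rangle-\min_{i\text{ feasible}}\sum_{t=1}^Tf_t(i),\qquad \mathrm{CCV}_T=\sum_{t=1}^T\langle g_t,p_t\rangle .$$

Unless stated otherwise, the adversary is oblivious: the instance is fixed before the learner draws its randomness.

**Definition 1 ($S$-bit policy).** An $S$-bit policy carries a state in $\{0,1\}^S$ between rounds. Its action is a function of $t$, the state and a random seed. Its next state is a function of these and of $(f_t,g_t)$.

Our lower bounds allow free access to the seed and unlimited computation within a round. Our policies need only fresh random bits.

**Goal:** We want to know which triples of regret, CCV and memory are achievable. Memory has a particular role in this problem. A single violation disqualifies an expert permanently, but a learner with far fewer than $N$ bits cannot record which experts have been disqualified.

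### Background and Our Contribution

Theorem 2 of Sinha and Vaze (2025) gives a family of guarantees in which the product of regret and CCV is about $T$. We show that no polynomial trade-off between the two is needed, even with polylogarithmic memory. A logarithmic trade-off is unavoidable.

1. **Limited memory.** For $\mathrm{polylog}(NT)\le S\le N$, an $S$-bit policy attains $\tilde O(\sqrt{NT/S})$ regret and $\tilde O(N/S)$ CCV, in $\tilde O(S)$ time per round (Theorem 2). For $T\ge N/S$, neither bound can be improved beyond logarithmic factors, even by giving up the other objective. Requiring regret $R$ multiplies the CCV lower bound by $\min\{\ln(2+T/R),N/S\}$ (Theorem 3).

2. **Unrestricted memory.** Regret $R$ forces CCV at least $(1-o(1))\ln N\ln(T/R)$ (Theorem 4). A deterministic policy matches this constant, even against adaptive adversaries and even at the asymptotically minimax regret $\sqrt{(T/2)\ln N}$ (Theorem 5).

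| Reference | Regret | CCV | Memory |
|---|---|---|---|
| Sinha and Vaze (2025) | $O(\sqrt{T\ln N}+T^\beta)$ | $O(T^{1-\beta}\ln N\ln T)$ | $N$ weights |
| Peng and Rubinstein (2023), run on $f_t+\lambda g_t$ with $\lambda\ge1$ | $\tilde O(\lambda\sqrt{NT/S})$ | $\tilde O(\sqrt{NT/S}+T/\lambda)$ | $S$ bits |
| **Theorem 2** | $\tilde O(\sqrt{NT/S})$ | $\tilde O(N/S)$ | $S$ bits |
| **Theorem 3** | $R=\Omega(\sqrt{NT/S})$ | $\Omega\big(\frac NS\min\{\ln(2+\frac TR),\frac NS\}\big)$ | $S$ bits |
| **Theorem 4** | $R$ | $\ge(1-o(1))\ln N\ln\frac TR$ | unrestricted |
| **Theorem 5** | $R$ | $\le(1+o(1))\ln N\ln\frac TR$ | $N$ weights |

*Table 1: Bounds for the Constrained Expert problem. The notation $\tilde O$ hides powers of $\ln(NT)$. The last two rows hold in the regime of Corollary 1.*

**Intuition for the results:** To make a careful learner violate constraints, the adversary must first attract it to cheap experts that will later be disqualified. While following them, the learner gains a lead over the feasible experts. A larger lead lets it move more slowly the next time. A fixed amount of violation therefore multiplies the learner's regret allowance by a constant, and the allowance can grow only from $R$ to about $T$. The amount needed for each multiplication is the cost of locating one feasible expert. This is about $\ln N$ with full memory and about $N/S$ with $S$ bits.

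### 1.1 Prior work

Sinha and Vaze (2024) obtained $O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ CCV for COCO. Their 2025 paper introduced the Constrained Expert problem and connected small CCV to small-loss regret bounds, which is our starting point. Later work on Euclidean decision sets includes improved and algorithm-specific violation bounds (Balasundaram et al., 2026a,b), reductions to convex-body chasing (Sarkar and Chakrabartty, 2026), and small-loss bounds without smoothness (Sakaue, 2026).

For unconstrained experts, Srinivas et al. (2022) proved the $\Omega(\sqrt{NT/S})$ regret lower bound. Peng and Zhang (2023) obtained sublinear regret in sublinear memory. They also showed that regret $O(T/S)$ against adaptive adversaries requires $\Omega(S)$ memory, which is why our small-memory policy assumes an oblivious adversary. Woodruff et al. (2023) treat the case in which the best expert makes few mistakes.

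The closest result to ours is the $\tilde O(\sqrt{NT/S})$ regret bound of Peng and Rubinstein (2023). Applied to penalized costs, it leaves a $\sqrt T$ term in the CCV. Our Theorem 1 implies their bound and also removes this term.

Several of our tools are borrowed:

- Sampling a pool of experts, analyzing a hypothetical insertion of the best one, and repeatedly improving a baseline come from Peng and Zhang (2023) and Peng and Rubinstein (2023).
- Dyadic lifetimes come from Hazan and Seshadhri (2009), and keeping weights bounded below comes from Herbster and Warmuth (1998).
- Lemma 1 is a version of the hide-and-seek bound of Shamir (2014).
- Lower bounds using phases that may be cut short appear in adversarial bandits with knapsacks (Immorlica et al., 2019).
- Choosing a scale so that a potential stays constant, as in Algorithm 2, follows NormalHedge (Chaudhuri et al., 2009).

## 2 Preliminaries: A Small-Memory Mix-Loss Bound for the Expert Problem

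The *mix loss* of a distribution $p$ on a vector $\ell\in[0,1]^N$ is

$$\mathrm{mix}(p,\ell)=-\ln\sum_ip(i)e^{-\ell(i)}\in[0,1].$$

Exponential weights has mix-loss regret at most $\ln N$ at every horizon (Vovk, 1990; de Rooij et al., 2014). The following theorem gives a counterpart in small memory. Throughout, $\Lambda=\ln(NT)$.

**Theorem 1.** *Fix $m\in[N]$ and let $K=\lceil N/m\rceil$. There are a randomized policy (Algorithm 3) and an explicit number $B\ge1$, with $B=O(K\Lambda^3)$, such that the following holds. For every fixed sequence $\ell_1,\dots,\ell_T\in[0,1]^N$, with probability at least $1-T^{-3}$,*

$$\sum_{t\le\tau}\mathrm{mix}(p_t,\ell_t)-\sum_{t\le\tau}\ell_t(i)\le B\qquad\text{for all }\tau\le T\text{ and }i\in[N].\tag{1}$$

*The policy stores $O(m\Lambda^6)$ bits. In each round it reads $O(m\Lambda^5)$ coordinates of $\ell_t$ and performs $O(m\Lambda^5)$ arithmetic operations, including exponentials and logarithms.*

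Appendix A.1 describes the policy, and Appendix A.2 proves the theorem.

**Remarks:** 1. The inequalities $-\ln x\ge1-x$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$ give

$$\mathrm{mix}(p,\ell)\ge\sum_ip(i)\big(\ell(i)-\ell(i)^2/2\big).\tag{2}$$

Take $\ell_t=\eta f_t$ with $0<\eta\le1$, and suppose that some expert has total cost at most $L^\star$. By (1) and (2), the learner's cost is at most $(1+\eta)L^\star+2B/\eta$. Tuning $\eta$ to $L^\star$ gives the small-loss regret bound $\tilde O(\sqrt{L^\star N/S}+N/S)$ with $S$ bits.

2. The policy has no access to the past performance of experts outside its pool. It succeeds because a pool member can be displaced only by a *younger* member. This lets the analysis reveal the random choices backward in time.

## 3 The Constrained Expert Problem with Limited Memory

### 3.1 An Online Policy

We run the policy of Theorem 1 on a combination of cost and constraint. Whenever a fixed amount of violation has accumulated, we halve the weight on the cost and restart.

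> **Algorithm 1: Constrained Expert with limited memory**
>
> **Parameters:** $m$ and $B$ as in Theorem 1, and $\eta_0=\min\{1,2\sqrt{B/T}\}$.
>
> For epochs $e=0,1,\dots$, until $T$ rounds have been played:
> 1. Set $\eta_e=2^{-e}\eta_0$ and $Q=0$. Start Algorithm 3 with horizon $T$ and fresh randomness.
> 2. In each round, play its output $p_t$ and give it the loss $\ell_t=(\eta_ef_t+g_t)/2$. Add $\langle g_t,p_t\rangle$, rounded down to a multiple of $1/T$, to $Q$.
> 3. End the epoch as soon as $Q\ge8B$.

**Theorem 2.** *On every instance, with probability at least $1-T^{-2}$, Algorithm 1 satisfies*

$$\mathrm{Regret}_T\le2\sqrt{BT},\qquad \mathrm{CCV}_T\le(8B+2)\big(3+\tfrac12\log_2T\big).$$

*Consequently, there is an absolute constant $C$ such that, for $C\Lambda^6\le S\le N$, an $S$-bit policy has expected regret $\tilde O(\sqrt{NT/S})$ and expected CCV $\tilde O(N/S)$.*

### 3.2 Proof of Theorem 2

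Both bounds are trivial if $T<4B$, so assume $\eta_0=2\sqrt{B/T}$.

Condition on the history before epoch $e$. The remaining vectors $(\eta_ef_t+g_t)/2$, padded with zeros to length $T$, form a fixed sequence. Theorem 1 covers all of its prefixes, including the prefix at which the epoch ends. There are at most $T$ epochs, so with probability at least $1-T^{-2}$, inequality (1) holds in all of them. We work on this event.

Let the epochs be $0,\dots,E$, and fix a best feasible expert $i^\star$. Write $T_e$, $V_e$ and $R_e$ for the length of epoch $e$, its violation, and its regret against $i^\star$. Coordinatewise, $\ell_t^2\le(\eta_e^2+g_t)/2$. Hence (2) gives

$$\mathrm{mix}(p_t,\ell_t)\ge\frac{\eta_e}2\langle f_t,p_t\rangle+\frac14\langle g_t,p_t\rangle-\frac{\eta_e^2}4 .$$

Since $\ell_t(i^\star)=\eta_ef_t(i^\star)/2$, inequality (1) yields

$$R_e\le\frac{4B-V_e}{2\eta_e}+\frac{\eta_eT_e}2.\tag{3}$$

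Rounding loses at most $1$ in total. The stopping rule therefore gives $V_e\le8B+2$ for all $e$, and $V_e\ge8B$ for $e<E$.

**1. Bounding the CCV:** For $e<E$, combining (3) with $R_e\ge-T$ gives $2B/\eta_e\le3T/2$. Thus $2^e\le\frac32\sqrt{T/B}\le2\sqrt T$. There are at most $3+\frac12\log_2T$ epochs, and each contributes at most $8B+2$.

**2. Bounding the Regret:** Summing (3) over the epochs,

$$\mathrm{Regret}_T\le\frac{2B}{\eta_0}\Big(2^E-\sum_{e<E}2^e\Big)+\frac{\eta_0T}2=\frac{2B}{\eta_0}+\frac{\eta_0T}{2}=2\sqrt{BT}.$$

For the final claim, take $m=\lfloor S/(C\Lambda^6)\rfloor$. The counters need $O(\Lambda)$ extra bits, and the failure event adds at most $1/T$ to each expectation. ∎

### 3.3 A Matching Lower Bound

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds whenever $S\ge1$ and $1/c\le N/S\le T$. If an $S$-bit policy has expected regret at most $R$ and expected CCV at most $V$ on every instance, then*

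$$R\ge c\sqrt{\frac{NT}S},\qquad V\ge c\,\frac NS\,\min\Big\{\ln\Big(2+\frac TR\Big),\frac NS\Big\}.$$

The first inequality is the bound of Srinivas et al. (2022). We include its short derivation because the second inequality uses it. Both rest on the following lemma, proved in Appendix A.3.

**Lemma 1 (Hide-and-seek).** *Under $P_0$, let $\xi_1,\dots,\xi_r$ be independent and uniform on $\{\pm1\}^n$. Let each $W_u\in\{0,1\}^S$ be generated from $\xi_u$, the earlier messages $W_{<u}$, and fresh randomness. Define $P_i$ in the same way, except that every $\xi_u(i)$ has mean $\epsilon\in(0,1]$. Let $\mathrm{TV}_i$ be the total variation distance between the laws of $(W_1,\dots,W_r)$ under $P_i$ and $P_0$. Then*

$$\frac1n\sum_{i=1}^n\mathrm{TV}_i\le5\epsilon\sqrt{rS/n}.$$

### 3.4 Proof of Theorem 3

Put $n=N-1$ and $r=\lfloor n/(7200S)\rfloor$. For small enough $c$, we have $r\ge1$ and $r=\Theta(N/S)$. We always apply Lemma 1 conditionally on the policy's seed, with memory states as the messages.

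**1. Each objective separately:** Let $f_t=(1-\xi_t)/2$ with $\xi_t\in\{\pm1\}^N$, let $g_t=0$, and set $\epsilon=\frac1{20}\sqrt{N/(ST)}$. Under $P_i$, the expected regret is at least $\frac\epsilon2\sum_t(1-\mathbb E_ip_t(i))$. Lemma 1 gives

$$\frac1N\sum_i\mathbb E_ip_t(i)\le\frac1N+\frac14\le\frac34 .$$

Therefore $R\ge\epsilon T/8=\sqrt{NT/S}/160$. In particular, $R\ge r$.

Next take zero costs and $\epsilon=1$. Let $g_t=(1-\xi_t)/2$ for $t\le r$, and $g_t=0$ afterwards. Under $P_i$, expert $i$ is feasible and the expected CCV is $\frac12\sum_{t\le r}(1-\mathbb E_ip_t(i))$. Since $5\sqrt{rS/N}\le1/4$, the same averaging gives $V\ge r/8$.

**2. Construction for the joint bound:** Let $\tau_j=4^j\lceil R\rceil$. Let $k\ge0$ be the largest integer with $k\le r$ and $\tau_1+\dots+\tau_k\le T$. The random instance $\mathcal I_0$ has $k$ phases, of lengths $\tau_1,\dots,\tau_k$, followed by zero vectors. Phase $j$ is generated as follows.

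- Draw a uniformly random subset $C_j\subseteq[n]$. Throughout the phase, its members have cost $0$ and all other experts have cost $1$.
- Each round is independently a *test* with probability $r/\tau_j$.
- In a test, draw a fresh uniform $\xi\in\{\pm1\}^n$. Set $g_t(i)=1$ if $i\in C_j$ and $\xi(i)=-1$. All other constraint values are zero.

Expert $N$ is always feasible.

For $j\le k$ and $i\in[n]$, obtain $\mathcal I_{j,i}$ by three changes. Force $i\notin C_1,\dots,C_{j-1}$ and $i\in C_j$. Force $\xi(i)=1$ in every test of phase $j$. Use zero vectors after phase $j$. Expert $i$ is then feasible.

**3. Analysis:** Fix $j$, and let $Y\in[0,1]$ be the average of $p_t(C_j)$ over phase $j$. On $\mathcal I_{j,i}$, the regret against $i$ is $\tau_j(1-Y)$ in phase $j$ and at least $-\tau_j/3$ before it. Since $R\le\tau_j/4$,

$$\mathbb E_{j,i}Y\ge5/12 .$$

Let $\zeta$ consist of the policy's seed, the set $C_j$, and the test times in phase $j$. Given $\zeta$, we are in the setting of Lemma 1 with $\epsilon=1$:

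- Each earlier phase $j'$ supplies one sign vector, equal to $+1$ exactly outside $C_{j'}$. Its message is the state at the end of that phase. The tests in that phase are part of the fresh randomness.
- Each test in phase $j$ supplies its vector $\xi$. Its message is the state after that round.

The inputs between tests are determined by $\zeta$, so $Y$ is a function of $\zeta$ and the messages. The expected number of messages is $j-1+r\le2r$.

The law of $\zeta$ under $\mathcal I_{j,i}$ has density $2\cdot\mathbf 1\{i\in C_j\}\le2$ with respect to its law under $\mathcal I_0$. Hence $\mathbb E_{j,i}Y\le2\,\mathbb E_0Y+2\,\mathbb E_0\mathrm{TV}_i(\zeta)$. Averaging over $i$ and using Lemma 1 and Jensen's inequality,

$$\frac5{12}\le2\,\mathbb E_0Y+10\sqrt{2rS/n}\le2\,\mathbb E_0Y+\frac16 .$$

Thus $\mathbb E_0Y\ge1/8$.

On $\mathcal I_0$, the test indicator and the signs of round $t$ are independent of $(p_t,C_j)$. The expected violation in phase $j$ is therefore $\frac r2\mathbb E_0Y\ge r/16$. Together with Step 1, this gives $V\ge\frac r{16}\max\{1,k\}$.

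Finally, $\tau_1+\dots+\tau_j\le3\cdot4^jR$, so $k\ge\min\{r,\lfloor\log_4(T/(3R))\rfloor\}$. The theorem follows. ∎

## 4 Unrestricted Memory: The Exact Leading Constant

With full memory, the logarithmic factors make up the entire CCV. We now determine them.

### 4.1 The Lower Bound

**Theorem 4.** *Let $1\le R\le T$ and $0<\epsilon\le1/2$. Set*

$$k_0=1+\Big\lfloor\frac{\ln(1+T/R)}\epsilon\Big\rfloor,\qquad n=\Big\lfloor\frac{N-1}{k_0}\Big\rfloor .$$

*Suppose that $n>\ln(1/\epsilon)$, and put $a=\ln\big(n/\ln(1/\epsilon)\big)$. Every randomized policy with expected regret at most $R$ on all instances has, on some instance,*

$$\mathbb E\,\mathrm{CCV}_T\ge\frac{a}{(1-\epsilon)^{-2}+(1+a)/R}\,\ln\frac{\epsilon T}{5R}.$$

*Proof.* **Construction:** Choose $k_0$ disjoint batches of $n$ experts from $[N-1]$. Phase $j$ has a deterministic length $\tau_j$, specified below. At its start, exactly the experts of batch $j$ are *cheap*. In each round, cheap experts cost $0$ and all others cost $1$. Each cheap expert independently receives constraint value $1$ with probability

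$$h_j=1-e^{-a/\tau_j},$$

and in that case stops being cheap from the next round. All other constraint values are zero, so expert $N$ is feasible.

Let $\mathcal I_j$ consist of phases $1,\dots,j$ followed by zero vectors. Let $y_t$ be the policy's mass on cheap experts in round $t$. Starting from $\sigma_0=R$, define recursively

$$\tau_j=\Big\lceil\frac{\sigma_{j-1}}{(1-\epsilon)^2}\Big\rceil,\qquad \sigma_j=R+\mathbb E\sum_{t\le\tau_1+\dots+\tau_j}y_t .$$

By causality, $\sigma_j$ does not depend on what follows phase $j$. These numbers depend on the policy but not on its realized actions, so the adversary is oblivious. We add phases as long as a batch remains and the total length is at most $T$. Let $k$ be the number of phases obtained.

**Using the regret bound:** Each member of batch $j$ survives its phase with probability $e^{-a}$. So the batch contains a feasible expert with probability at least $1-\exp(-ne^{-a})=1-\epsilon$. On $\mathcal I_j$, compare the policy with such an expert if there is one, and with expert $N$ otherwise. This gives $R\ge(1-\epsilon)\tau_j-(\sigma_j-R)$, and hence

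$$\sigma_j\ge(1-\epsilon)\tau_j\ge\frac{\sigma_{j-1}}{1-\epsilon}.\tag{4}$$

It follows that $Re^{\epsilon k}\le\sigma_k\le R+T$, so $k<k_0$. The construction therefore stopped because phase $k+1$ did not fit. By (4),

$$T<\sum_{j\le k}\tau_j+\tau_{k+1}\le\frac{\sigma_k}{\epsilon(1-\epsilon)}+4\sigma_k+1\le\frac{5\sigma_k}\epsilon.\tag{5}$$

**Bounding the CCV:** On $\mathcal I_k$, the expected CCV equals $\sum_{j\le k}h_j(\sigma_j-\sigma_{j-1})$. Since $1-e^{-x}\ge x/(1+x)$ for $x\ge0$,

$$h_j\ge\frac a{\tau_j+a}\ge\frac1{\sigma_{j-1}}\cdot\frac a{(1-\epsilon)^{-2}+(1+a)/R}.$$

Also, by $x-1\ge\ln x$ and (5),

$$\sum_{j\le k}\frac{\sigma_j-\sigma_{j-1}}{\sigma_{j-1}}\ge\ln\frac{\sigma_k}R\ge\ln\frac{\epsilon T}{5R}.$$

The claimed bound thus holds on average over $\mathcal I_k$, and hence on some fixed instance. ∎

### 4.2 A Matching Policy

The following policy runs Hedge and removes disqualified experts. After a removal, it restores the total mass by raising the surviving weights to a common power. It lowers the learning rate by the same factor.

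> **Algorithm 2: Tempered Hedge**
>
> **Initialization:** $F_0=[N]$, $p_1$ uniform, and $\eta_1=2\ln N/R$.
>
> For $t=1,\dots,T$:
> 1. Play $p_t$. Form the distribution $\tilde p_t(i)\propto p_t(i)e^{-\eta_tf_t(i)}$.
> 2. Set $F_t=\{i\in F_{t-1}:g_t(i)=0\}$. If $|F_t|=1$, play that expert in all remaining rounds.
> 3. Otherwise, find $\theta_t\in(0,1]$ with $\sum_{i\in F_t}\tilde p_t(i)^{\theta_t}=1$.
> 4. Set $\eta_{t+1}=\theta_t\eta_t$. Set $p_{t+1}(i)=\tilde p_t(i)^{\theta_t}$ on $F_t$, and $p_{t+1}(i)=0$ elsewhere.

The sum in Step 3 is continuous and strictly decreasing in the exponent. It is at least $2$ at exponent $0$ and at most $1$ at exponent $1$. So $\theta_t$ exists and is unique.

**Theorem 5.** *Let $R\ge\sqrt{(T/2)\ln N}$. On every instance, including one chosen adaptively, Algorithm 2 satisfies*

$$\mathrm{Regret}_T\le R,\qquad \mathrm{CCV}_T\le2+e^{2\ln N/R}\,\ln N\,\Big(1+\ln\Big(1+\frac{2T}R\Big)\Big).$$

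*Proof.* Once a single expert remains, no further regret or violation is incurred. So consider only rounds with $|F_{t-1}|\ge2$. Define

$$\mu_t=-\frac1{\eta_t}\ln\sum_ip_t(i)e^{-\eta_tf_t(i)}\in[0,1],\qquad \sigma_t(i)=\frac R2+\sum_{u\le t}\big(f_u(i)-\mu_u\big).$$

By induction on $t$, for $i\in F_{t-1}$,

$$p_t(i)=e^{-\eta_t\sigma_{t-1}(i)},\qquad \tilde p_t(i)=e^{-\eta_t\sigma_t(i)}.\tag{6}$$

**1. Bounding the CCV:** Every round with positive violation removes an expert. Hence at most two such rounds have $|F_t|\le2$, and they contribute at most $2$.

Consider a round with $n=|F_t|\ge3$. Put $v=\tilde p_t(F_{t-1}\setminus F_t)$ and $y=-\ln(1-v)$. Since $\tilde p_t\ge e^{-\eta_1}p_t$, the violation in this round is at most $e^{\eta_1}v$.

By concavity, $1=\sum_{i\in F_t}\tilde p_t(i)^{\theta_t}\le n\big((1-v)/n\big)^{\theta_t}$. This rearranges to $1/\theta_t\ge1+y/\ln n$. Since $\ln n\ge1$,

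$$\ln n\cdot\ln\frac{\eta_t}{\eta_{t+1}}\ge\ln n\cdot\ln\Big(1+\frac y{\ln n}\Big)\ge\ln(1+y)\ge1-e^{-y}=v .$$

Moreover, $\sigma_t(i)\le T+R/2$ and $\sum_{i\in F_t}e^{-\eta_{t+1}\sigma_t(i)}=1$. Hence $\ln n\le\eta_{t+1}(T+R/2)$, and

$$v\le\int_{\eta_{t+1}}^{\eta_t}\min\{\ln N,\ \eta(T+R/2)\}\,\frac{d\eta}\eta .$$

The integration intervals of different rounds have disjoint interiors. The integral over $(0,\eta_1]$ equals $\ln N\,(1+\ln(1+2T/R))$, which proves the CCV bound.

**2. Bounding the Regret:** A feasible expert $i^\star$ is never removed, so (6) gives $\sigma_t(i^\star)\ge0$. Hoeffding's lemma gives $\langle f_t,p_t\rangle\le\mu_t+\eta_t/8$. Therefore

$$\mathrm{Regret}_T\le\frac R2+\frac{\eta_1T}8=\frac R2+\frac{T\ln N}{4R}\le R.\qquad∎$$

**Corollary 1.** *Let $V^\star(N,T,R)$ be the infimum of the worst-case expected CCV over policies whose worst-case expected regret is at most $R$. Along any sequence of parameters with $R\ge\sqrt{(T/2)\ln N}$, $T/R\to\infty$ and $\ln\ln(T/R)=o(\ln N)$,*

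$$V^\star(N,T,R)=(1+o(1))\,\ln N\,\ln(T/R).$$

*Proof.* The hypotheses give $\ln N/R\le2R/T\to0$, so Theorem 5 supplies the upper bound. For fixed $\epsilon$, Theorem 4 has $a=(1-o(1))\ln N$. It gives the lower bound $((1-\epsilon)^2-o(1))\ln N\ln(T/R)$. Now let $\epsilon\to0$. ∎

For example, if $N=T^{\Theta(1)}$ and $\beta\in(1/2,1)$, the optimal CCV at regret $T^\beta$ is $(1-\beta+o(1))\ln N\ln T$. The lower limit on $R$ is the asymptotic minimax regret without constraints (Cesa-Bianchi and Lugosi, 2006, Theorem 3.7).

## 5 Conclusion

In the Constrained Expert problem, insisting on optimal regret increases the constraint violation only by logarithmic factors. Reducing the memory to $S$ bits increases it by a factor of about $N/S$.

Our bounds have matching leading constants with unrestricted memory, and match up to polylogarithmic factors otherwise. It remains open to close the latter gap. We also do not know whether Theorem 2 survives when the costs are oblivious but the constraints are chosen adaptively.

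## Appendix

### A.1 Pseudocode for the Small-Memory Policy

Partition the experts into $K$ consecutive groups of size at most $m$. Set

$$J=\lfloor\log_2T\rfloor+1,\qquad \alpha=\frac1{42J^2NT},\qquad L=\ln\frac1\alpha,\qquad A=2JL+1,$$

$$H=\lceil21JA\ln T\rceil,\qquad u=\lceil K\ln(HNT^5)\rceil,\qquad B=A(u+1)+1 .$$

Then $H=O(\Lambda^4)$ and $B=O(K\Lambda^3)$.

The policy is a stack of $H$ layers with independent randomness. Layer $0$ always outputs the point mass on expert $1$. Each later layer takes the output $q_t$ of the layer below and produces a distribution $q'_t$. The policy plays the output of layer $H$.

A layer maintains *trackers*, each named by the round $s$ of its creation. Tracker $s$ has a group $E_s$, a weight vector $w_s$ supported on $E_s$, and an integer score $n_s$. If $n_s\ge1$, its *rank* is $\lfloor\log_2n_s\rfloor$. Let $\nu(s)$ be the largest power of two dividing $s$.

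> **Algorithm 3: Round $t$ of one layer**
>
> 1. Create tracker $t$ with a uniformly random group $E_t$, score $0$, and weight $\alpha$ on each member of $E_t$.
> 2. Output $q'_t=(q_t+\sum_sw_s)/Z_t$, where $Z_t=1+\sum_s\|w_s\|_1$ and the sums range over live trackers.
> 3. Compute $b_t=\mathrm{mix}(q_t,\ell_t)$. Multiply each $w_s(i)$ by $e^{b_t-\ell_t(i)}$.
> 4. Each tracker with $\|w_s\|_1\ge1$ *scores a point*: increase $n_s$ by one and set $w_s=0$.
> 5. Simultaneously delete each tracker $s$ for which one of the following holds:
>    - (a) $n_s=0$ and $t=s+\nu(s)-1$;
>    - (b) $n_s\ge1$, and some live tracker $s'>s$ has positive score and rank at least that of $s$.
> 6. For each remaining tracker and each $i\in E_s$, replace $w_s(i)$ by $\alpha(\lfloor w_s(i)/\alpha\rfloor+1)$.

A tracker deleted in round $t$ counts as live in that round.

### A.2 Proof of Theorem 1

**1. Memory and time.** After Step 5, the trackers with positive score have distinct ranks, so there are at most $J$ of them. A tracker $s$ that begins round $t$ with score zero satisfies $t-\nu(s)<s\le t$. There is at most one such tracker for each of the $J$ values of $\nu(s)$. Thus a layer has at most $2J$ live trackers in any round.

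Every stored weight is a multiple of $\alpha$ in $[0,2]$, so it needs $O(\Lambda)$ bits. The total memory is $O(HJm\Lambda)=O(m\Lambda^6)$ bits. The final distribution can be assembled in one pass down the layers, and the mix losses can be computed in one pass up, using (7) below. This takes $O(HJm)$ operations and coordinate reads.

Now fix a layer, an expert $i$ and a time $\tau\le T$. Condition on the randomness of all lower layers, which makes $(b_t)$ a fixed sequence. Write $b'_t=\mathrm{mix}(q'_t,\ell_t)$, and let

$$X=\sum_{t\le\tau}\big(b_t-\ell_t(i)\big),\qquad X'=\sum_{t\le\tau}\big(b'_t-\ell_t(i)\big)$$

be the regrets of the layer's input and output. Let $M$ be the total number of points scored in this layer up to round $\tau$.

**2. Each point reduces the regret.** Let $Z_t^+$ and $Z_t^-$ be the values of $1+\sum_s\|w_s\|_1$ after Steps 3 and 5, and put $Z_0^-=1$. By Steps 2 and 3,

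$$b_t-b'_t=\ln(Z_t^+/Z_t).\tag{7}$$

After Step 3, each tracker has $\|w_s\|_1\le e(1+\alpha m)<3$. Hence $Z_t^+\le7J$. If $M_t$ points are scored in round $t$, then $Z_t^-\le Z_t^+-M_t$, so

$$\ln(Z_t^+/Z_t^-)\ge M_t/(7J).$$

Creation and rounding give $Z_t\le Z_{t-1}^-+2J\alpha m$. Since $Z_{t-1}^-\ge1$, this implies $\ln(Z_t/Z_{t-1}^-)\le2J\alpha m$. Summing (7), telescoping and using $Z_\tau^-\ge1$, we obtain

$$X-X'\ge\frac M{7J}-2J\alpha mT\ge\frac{3M-1}{21J}.\tag{8}$$

**3. Large regret creates many scoring intervals.** Define the *gain* of an interval as the sum of $b_t-\ell_t(i)$ over its rounds. Split $[1,\tau]$ greedily into consecutive windows, closing each as soon as its gain reaches $2JL$. Let $\Gamma$ be the number of closed windows. Each round has gain at most $1$, so every window, including a final unclosed one, has gain less than $A$. Thus

$$X\le A(\Gamma+1).\tag{9}$$

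Call an integer interval *dyadic* if it has the form $[s,s+2^j)$ with $2^j$ dividing $s$. Each window is a disjoint union of at most $2J$ dyadic intervals. So the $k$th closed window contains a dyadic interval $D_k$ of gain at least $L$. Let $s_k$ be its first round, and note that $|D_k|\le\nu(s_k)$. These intervals do not depend on the present layer's randomness.

We use the following property.

> (∗) A tracker whose group contains $i$, and which is live throughout $D_k$, scores during $D_k$.

Indeed, its weight on $i$ is at least $\alpha$ at the start of $D_k$, and rounding only increases it. Without an earlier point in $D_k$, this weight is at least $\alpha e^L=1$ after Step 3 of the last round. That forces a point.

**4. The layer scores in most of these intervals, up to a constant factor.** While a tracker is live, its weights and score depend only on its creation time and its group. Its deletion depends, in addition, only on younger trackers. By backward induction, the entire history of the trackers created after round $s$ is determined by $E_{s+1},\dots,E_T$.

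For $k\le\Gamma$, let *ghost $k$* be the tracker that would have been created at $s_k$ if $E_{s_k}$ were the group of $i$. Call $k$ *durable* if this ghost is not deleted in any round up to $\tau$. Call $k$ a *hit* if $E_{s_k}$ really is the group of $i$. Let $k^\star$ be the first index that is both durable and a hit, or $\Gamma+1$ if there is none. Let $U$ be the number of durable indices below $k^\star$.

Reveal the groups in the order $E_T,E_{T-1},\dots,E_1$. Just before $E_{s_k}$ is revealed, it is known whether $k$ is durable, and $k$ is a hit with conditional probability $1/K$. List the hit indicators of the durable indices in this order, and extend the list to length $T$ with independent coins of the same bias. The result is an i.i.d. Bernoulli$(1/K)$ sequence. If $U\ge u$, it contains $u$ consecutive zeros. Therefore

$$\Pr(U\ge u)\le Te^{-u/K}\le\frac1{HNT^4}.\tag{10}$$

Next we show that, for every outcome,

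$$\Gamma\le3M+U.\tag{11}$$

If $k^\star\le\Gamma$, the real tracker $s_{k^\star}$ coincides with its ghost. By (∗), it scores in each of $D_{k^\star},\dots,D_\Gamma$. So in all cases, $\Gamma-k^\star+1\le M$.

Now consider a non-durable index $k$, whose ghost is deleted in round $t\le\tau$ with score $n$. Rule (a) cannot apply, by (∗) and $|D_k|\le\nu(s_k)$. So rule (b) applies. Let $k'$ be the largest index with $s_{k'}\le t$. By (∗), $n\ge k'-k$. The younger real tracker responsible for the deletion has score at least

$$2^{\lfloor\log_2n\rfloor}\ge\frac{n+1}2\ge\frac{k'-k+1}2,$$

and it scored all these points in $(s_k,t]$.

Scan the indices from $1$ until reaching or passing $k^\star$. From a durable index $k$, move to $k+1$. From a non-durable index $k$, move to $k'+1$. There are at most $U$ moves of the first kind. The time intervals $(s_k,t]$ for moves of the second kind are disjoint, so these moves cover at most $2M$ indices. Thus $k^\star-1\le U+2M$, which proves (11).

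**5. Stacking the layers.** Suppose that $U\le u-1$. Then (9), (11) and (8) give

$$X\le A(3M+u)\le21JA\,(X-X')+A(u+1).$$

With $B_0=A(u+1)$, this rearranges to

$$X'-B_0\le\Big(1-\frac1{21JA}\Big)(X-B_0).$$

By (10) and a union bound, this holds for all layers, experts and times with probability at least $1-T^{-3}$. Layer $0$ has regret at most $T$. Hence layer $H$ has regret at most

$$B_0+Te^{-H/(21JA)}\le B_0+1=B.\qquad∎$$

### A.3 Proof of Lemma 1

Let $\mu_u(i)=\mathbb E_0[\xi_u(i)\mid W_{\le u}]$. Under $P_0$, given $W_{<u}$, the coordinates of $\xi_u$ are independent and uniform. Pinsker's inequality and the superadditivity of mutual information over independent coordinates give

$$\sum_i\mathbb E_0\,\mu_u(i)^2\le2\sum_iI\big(\xi_u(i);W_u\mid W_{<u}\big)\le2\,I\big(\xi_u;W_u\mid W_{<u}\big)\le2S.\tag{12}$$

Fix $i$, and put $z_u=\epsilon\mu_u(i)$ and $v_i=\sum_u\mathbb E_0z_u^2$. Under $P_0$, the $z_u$ are martingale differences. The law of $\xi_u$ under $P_i$ has density $1+\epsilon\xi_u(i)$ with respect to the uniform law. By Bayes' rule, the likelihood ratio of the messages is $\prod_u(1+z_u)$.

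We claim that

$$\Big(1-\prod_u(1+z_u)\Big)^+\le\Big|\sum_uz_u\Big|+4\sum_uz_u^2 .$$

If some $|z_u|>1/2$, the right side exceeds $1$. Otherwise, $\ln(1+z_u)\ge z_u-z_u^2$ for all $u$, and the claim follows from $e^x\ge1+x$.

Taking expectations under $P_0$ gives $\mathrm{TV}_i\le\min\{1,\sqrt{v_i}+4v_i\}\le3\sqrt{v_i}$. By Jensen's inequality and (12),

$$\frac1n\sum_i\mathrm{TV}_i\le3\epsilon\sqrt{2rS/n}\le5\epsilon\sqrt{rS/n}.\qquad∎$$
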